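\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Li--Wang Theorem on Distributed Averaging With Random Graphs and Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Wang proved that a stochastic approximation type algorithm with additive and multiplicative measurement noises reaches mean square and almost sure average consensus over conditionally balanced and uniformly conditionally jointly connected random digraphs. We give a short proof of their theorem, based on a one-step energy identity, in which no product of random matrices appears. As in their theorem, the conditional mean weights are nonnegative, and the gains are nonincreasing, square summable and not summable. The noises are martingale differences with bounded conditional variances, are independent of the graphs, and have intensities of at most linear growth. The proof needs bounded conditional moments of the Laplacians only of order $2$, instead of order $2^{\max\{h,2\}}$ for connectivity windows of length $h$. The resulting bound on the mean square steady-state error is at most half of the original one.
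\end{abstract}

\section{Introduction}
Agents that compute an average over an unreliable network face two difficulties. The links change at random, and the values received over them are noisy. A decaying gain suppresses the noises, but it also weakens the interaction that brings the agents together. A convergence proof has to show that enough interaction remains, even when the network is connected only on average and only over time windows.

For fixed graphs with additive noises, Huang and Manton \cite{HM} established consensus by means of decaying gains. Kar and Moura \cite{KM} included random link failures. Li and Zhang \cite{LZ} treated deterministic switching among balanced digraphs, and Huang \emph{et al.} \cite{HDNM} treated Markovian and arbitrary switching. Li and Wang \cite{LW} allowed additive and multiplicative noises together with dependent random digraphs whose weights may be negative. Their main theorem (\cite[Theorem 1]{LW}) gives mean square and almost sure average consensus, with an explicit bound on the variance of the limit. That theorem is the subject of this paper.

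The central part of the proof in \cite{LW} studies the state transition matrix $\Phi$ over a window of length $h$. It expands $\Phi^T\Phi$, a product of $2h$ dependent random matrices, and estimates the terms by repeated use of the H\"older inequality. For this it assumes conditional moments of order $2^{\max\{h,2\}}$. Li \emph{et al.} \cite{LFF} later carried the framework over to distributed optimization, and their consensus result (\cite[Lemma 3.3]{LFF}) keeps this moment condition. Aghajan and Touri \cite{AT} also studied dependent random networks through transition matrices. Their argument uses row-stochastic matrices, and so requires nonnegative weights.

In this paper we prove the theorem of Li and Wang without transition matrices. The idea is to bound the total dissipation of the Lyapunov function first, and to use connectivity only afterwards, by comparing the state inside a window with the state at its start. For deterministic systems this is the classical persistence of excitation argument of adaptive identification (\cite{SM}, \cite{An}). Roy Chowdhury and Sukumar \cite{RS14} and Anderson \emph{et al.} \cite{AST} applied that theory to consensus over undirected graphs. We also use the compensated supermartingale of Robbins and Siegmund \cite{RS}, and we keep from \cite{LW} the Lyapunov function, the one-step moment bounds and the martingale treatment of the network average. The contributions are as follows.

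I. We carry out the window comparison in mean square, on the conditional means of the symmetrized Laplacians. These are bounded and positive semi-definite, although the Laplacians themselves need be neither. The whole transition matrix analysis is then replaced by the single inequality (\ref{window}) below. The only results quoted in the proof are three textbook facts on conditional expectations and martingales.

II. The shorter proof gives a stronger statement. Conditional second moments suffice for every $h$, the condition $c(k)=O(c(k+h))$ on the gains is not needed, and the variance bound is at least halved. The other hypotheses are those of \cite{LW}.

III. The theorem on independent graph flows, which needs a separate proof in \cite{LW}, becomes a special case. The same estimates give the almost sure rate stated there for i.i.d.\ flows under the general hypotheses of Theorem \ref{main}. They also identify the condition that can replace monotonicity of the gains.

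Section II describes the model. Section III states and proves the theorem. Section IV derives the consequences listed in item III, and Section V concludes. The three textbook facts are stated in the Appendix.

Notation and symbols:\\
$\mathbf 1$, $I_N$: the all-ones vector in $\mathbb R^N$ and the $N\times N$ identity matrix;\\
$\|\cdot\|$: Euclidean norm of a vector, or the induced norm of a matrix;\\
$A\le B$: $B-A$ is positive semi-definite;\\
$\lambda_2(A)$: second smallest eigenvalue of a symmetric matrix $A$;\\
$|S|$: number of elements of a set $S$;\\
$\mathcal H\vee\mathcal K$: $\sigma$-algebra generated by $\mathcal H$ and $\mathcal K$;\\
$\mathcal F_\eta(k)=\sigma(\eta(0),\dots,\eta(k))$ for a random sequence $\eta$, with $\mathcal F_\eta(-1)$ trivial.

\section{Preliminaries and Problem Formulation}
\subsection{Preliminaries}
A weighted digraph $\mathcal G$ on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, is given by a real matrix $\mathcal A=[a_{ij}]$ with zero diagonal. The entries may be negative. Its edge set is $\mathcal E=\{(j,i):a_{ij}\ne0\}$, and its generalized Laplacian $L$ is defined by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. Thus
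\begin{equation}\label{lap}
L\mathbf 1=0,\qquad (\mathbf 1^TL)_i=\sum_{j}a_{ij}-\sum_ja_{ji}.
\end{equation}
The digraph is \emph{balanced} if $\mathbf 1^TL=0$. Put $\hat L=(L+L^T)/2$. For a balanced digraph we have $\sum_{i,j}a_{ij}x_i^2=\sum_{i,j}a_{ij}x_j^2$, and hence
\begin{equation}\label{form}
x^T\hat Lx=\frac12\sum_{i,j}a_{ij}(x_i-x_j)^2,\qquad x\in\mathbb R^N.
\end{equation}

\subsection{Problem Formulation}
Let $\{\mathcal G(k),k\ge0\}$ be a random graph flow, with weights $\mathcal A(k)=[a_{ij}(k)]$, edge sets $\mathcal E(k)$ and generalized Laplacians $L(k)$. Starting from deterministic states $x_i(0)\in\mathbb R$, the agents run
\begin{align}
x_i(k+1)&=x_i(k)+c(k)\sum_{j}a_{ij}(k)\big(y_{ji}(k)-x_i(k)\big),\label{alg}\\
y_{ji}(k)&=x_j(k)+f_{ji}\big(x_j(k)-x_i(k)\big)\xi_{ji}(k).\label{meas}
\end{align}
Here $c(k)$ is a deterministic gain, the noise intensities $f_{ji}$ are Borel functions, and the noises $\xi_{ji}(k)$ form a vector $\xi(k)\in\mathbb R^{N^2}$. The assumptions are numbered as in \cite{LW}. A prime marks a condition that has been weakened.

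\textbf{(A1)} $|f_{ji}(x)|\le\sigma_{ji}|x|+b_{ji}$ for all $x\in\mathbb R$, with positive constants $\sigma_{ji}$ and $b_{ji}$.

\textbf{(A2)} For some $\beta>0$ and all $k\ge0$, $E[\xi(k)|\mathcal F_\xi(k-1)]=0$ and $E[\|\xi(k)\|^2|\mathcal F_\xi(k-1)]\le\beta$ a.s.

\textbf{(A3)} $c(k)>0$, $\sum_kc(k)=\infty$ and $\sum_kc^2(k)<\infty$.

\textbf{(A4$'$)} The sequence $c(k)$ is nonincreasing.

Write $X(k)=[x_1(k),\dots,x_N(k)]^T$ and $P_N=I_N-\frac1N\mathbf 1\mathbf 1^T$. The network average, the consensus error and the Lyapunov function are
\[
\bar x(k)=\tfrac1N\mathbf 1^TX(k),\qquad \delta(k)=P_NX(k),\qquad V(k)=\|\delta(k)\|^2 .
\]
Since $L(k)X(k)=L(k)\delta(k)$, the system (\ref{alg})--(\ref{meas}) reads
\begin{equation}\label{loop}
X(k+1)-X(k)=c(k)\big[w(k)-L(k)\delta(k)\big],
\end{equation}
where $w(k)$ has components $w_i(k)=\sum_ja_{ij}(k)f_{ji}(x_j(k)-x_i(k))\xi_{ji}(k)$.

\begin{definition}[\cite{LZ}, \cite{LW}]
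The system (\ref{alg})--(\ref{meas}) achieves mean square and almost sure average consensus if, for every $X(0)$, all the $x_i(k)$ converge in mean square and almost surely to one random variable $x^*$ with $E(x^*)=\bar x(0)$ and $Var(x^*)<\infty$.
\end{definition}

\section{Main Results}
Following \cite{LW}, the \emph{conditional digraph} at time $k$ is the digraph with weight matrix $E[\mathcal A(k)|\mathcal F_{\mathcal A}(k-1)]$. Let $\Gamma_1$ be the class of graph flows whose conditional digraphs are a.s.\ balanced and have nonnegative weights, for all $k\ge0$. Connectivity over a window of length $h$ is measured by
\[
\lambda_k^h=\lambda_2\Big(\sum_{i=k}^{k+h-1}E[\hat L(i)|\mathcal F_{\mathcal A}(k-1)]\Big).
\]
The last assumption relates the two sources of randomness.

\textbf{(A5)} The processes $\{\mathcal A(k),k\ge0\}$ and $\{\xi(k),k\ge0\}$ are independent of each other.

\begin{theorem}\label{main}
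Consider the system (\ref{alg})--(\ref{meas}) with a graph flow in $\Gamma_1$. Suppose that

(a) \textbf{(A1)}--\textbf{(A3)}, \textbf{(A4$'$)} and \textbf{(A5)} hold;

(b) for some positive integer $h$ and positive constants $\theta$ and $\rho_0$,

\qquad (b.1) $\lambda_{mh}^h\ge\theta$ a.s.\ for all $m\ge0$,

\qquad (b.2$'$) $E[\|L(k)\|^2|\mathcal F_{\mathcal A}(k-1)]\le\rho_0^2$ a.s.\ for all $k\ge0$.

\noindent Then $E[V(k)]\to0$, $V(k)\to0$ a.s., and the system achieves mean square and almost sure average consensus. The limit satisfies
\begin{equation}\label{var}
Var(x^*)\le\frac{2c\beta b^2\rho_1}{N^2}+\frac{4\tilde c\beta\sigma^2\rho_1}{N^2}+\frac{\tilde c\rho_2}{N},
\qquad \tilde c\le c\min\{q_v,q_x\},
\end{equation}
where $\sigma=\max_{i,j}\sigma_{ji}$, $b=\max_{i,j}b_{ji}$, $c=\sum_kc^2(k)$, $\tilde c=\sum_kc^2(k)E[V(k)]$,
\begin{align*}
q_v&=e^{c(\rho_0^2+4\beta\rho_1\sigma^2)}\big(V(0)+2c\beta\rho_1b^2\big),\\
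q_x&=e^{c\rho_0^2}\big(\|X(0)\|^2+2c\beta\rho_1(2\sigma^2q_v+b^2)\big),
\end{align*}
and $\rho_1$, $\rho_2$ are any constants such that, a.s.\ for all $k\ge0$,
\begin{gather*}
E\Big[|\mathcal E(k)|\max_{i,j}a_{ij}^2(k)\Big|\mathcal F_{\mathcal A}(k-1)\Big]\le\rho_1,\\
\max_iE\Big[\Big(\sum_ja_{ij}(k)-\sum_ja_{ji}(k)\Big)^2\Big|\mathcal F_{\mathcal A}(k-1)\Big]\le\rho_2 .
\end{gather*}
\end{theorem}

Such constants exist. Since $|a_{ij}|\le\|L\|$ and $|(\mathbf 1^TL)_i|\le\sqrt N\|L\|$, one may take $\rho_1=N^2\rho_0^2$ and $\rho_2=N\rho_0^2$.

\vskip 0.2cm
\noindent\textbf{Proof:} Let $\mathcal F(k)=\mathcal F_{\mathcal A}(k)\vee\mathcal F_\xi(k)$ and $E_k=E[\,\cdot\,|\mathcal F(k-1)]$. The state $X(k)$ is $\mathcal F(k-1)$-measurable. By \textbf{(A5)} and Lemma \ref{indep}, $E_k$ agrees with $E[\,\cdot\,|\mathcal F_{\mathcal A}(k-1)]$ on integrable functions of the graph flow. For the same reason, \textbf{(A2)} remains true with $\mathcal F_\xi(k-1)$ replaced by $\mathcal H(k)=\mathcal F_{\mathcal A}(k)\vee\mathcal F_\xi(k-1)$.

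Put $Q(k)=E_k[\hat L(k)]$. The matrix $E_k[L(k)]$ is the Laplacian of the conditional digraph, so the definition of $\Gamma_1$, (\ref{form}) and (b.2$'$) give
\begin{equation}\label{Q}
\mathbf 1^TE_k[L(k)]=0,\qquad Q(k)\mathbf 1=0,\qquad 0\le Q(k)\le\rho_0I_N\quad\text{a.s.}
\end{equation}
The proof has four steps.

\vskip 0.2cm
\noindent\textbf{Step 1}: To bound the increment $\Delta(k)=\delta(k+1)-\delta(k)$.

Both $\|w(k)\|$ and $|\mathbf 1^Tw(k)|$ are at most
\[
W(k)=\sum_{i,j}\big|a_{ij}(k)f_{ji}(x_j(k)-x_i(k))\xi_{ji}(k)\big| .
\]
Since $(x_j(k)-x_i(k))^2\le2V(k)$, \textbf{(A1)} and the Cauchy--Schwarz inequality give
\[
W^2(k)\le\big(4\sigma^2V(k)+2b^2\big)\Big(|\mathcal E(k)|\max_{i,j}a_{ij}^2(k)\Big)\|\xi(k)\|^2 .
\]
Conditioning on $\mathcal H(k)$ and then on $\mathcal F(k-1)$, we get
\begin{equation}\label{noise}
E[W^2(k)]\le\beta\rho_1\big(4\sigma^2E[V(k)]+2b^2\big).
\end{equation}
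Also $E\|L(k)\delta(k)\|^2\le\rho_0^2E[V(k)]$ by (b.2$'$). Induction in (\ref{loop}) now shows that $X(k)$, $W(k)$ and $L(k)\delta(k)$ are square integrable.

We have $E[w(k)|\mathcal H(k)]=0$, while $L(k)\delta(k)$ is $\mathcal H(k)$-measurable. Hence $E_k[w(k)]=0$, and every component of $w(k)$ is orthogonal in $L^2$ to every component of $L(k)\delta(k)$. As $\Delta(k)=c(k)P_N[w(k)-L(k)\delta(k)]$ and $\|P_N\|=1$, it follows that
\begin{equation}\label{incr}
E\|\Delta(k)\|^2\le c^2(k)\Big[\rho_0^2E[V(k)]+\beta\rho_1\big(4\sigma^2E[V(k)]+2b^2\big)\Big].
\end{equation}

\vskip 0.2cm
\noindent\textbf{Step 2}: To show that $E[V(k)]$ and $V(k)$ converge and that the total dissipation is finite.

Expanding $\|\delta(k)+\Delta(k)\|^2$ and using $\delta^T(k)P_N=\delta^T(k)$ gives the energy identity
\begin{equation}\label{energy}
E_k\big[V(k+1)-\|\Delta(k)\|^2\big]=V(k)-2c(k)\delta^T(k)Q(k)\delta(k).
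\end{equation}
In particular $E[V(k+1)]\le E[V(k)]+E\|\Delta(k)\|^2$. By (\ref{incr}),
\[
E[V(k+1)]\le\big(1+pc^2(k)\big)E[V(k)]+sc^2(k)
\]
with $p=\rho_0^2+4\beta\rho_1\sigma^2$ and $s=2\beta\rho_1b^2$. Iteration gives $E[V(k)]\le e^{pc}(V(0)+sc)=q_v$. The same recursion therefore holds with $p=\rho_0^2$ and $s=2\beta\rho_1(2\sigma^2q_v+b^2)$. Since $V(0)\le\|X(0)\|^2$, this gives $E[V(k)]\le q_x$. Thus $\tilde c\le c\min\{q_v,q_x\}$, and (\ref{incr}) shows that
\begin{equation}\label{quad}
\sum_{k}E\|\Delta(k)\|^2<\infty .
\end{equation}

Let $d(k)=E[\delta^T(k)Q(k)\delta(k)]\ge0$. Taking expectations in (\ref{energy}) and summing,
\[
E[V(n)]+2\sum_{k<n}c(k)d(k)=V(0)+\sum_{k<n}E\|\Delta(k)\|^2 .
\]
The right side has a finite limit. Hence
\begin{equation}\label{diss}
\sum_kc(k)d(k)<\infty,
\end{equation}
and $E[V(n)]$ converges. By (\ref{energy}) and (\ref{quad}), $V(n)-\sum_{k<n}\|\Delta(k)\|^2$ is an $L^1$-bounded supermartingale with respect to $\{\mathcal F(n-1)\}$, so it converges a.s.\ by Lemma \ref{doob}. The subtracted sum converges a.s.\ by (\ref{quad}). Therefore $V(n)$ converges a.s.

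\vskip 0.2cm
\noindent\textbf{Step 3}: To show that both limits are zero.

Let $T_m=\{mh,\dots,mh+h-1\}$, and put
\[
\gamma_m=\min_{k\in T_m}c(k),\qquad r_m=\sum_{k\in T_m}E\|\Delta(k)\|^2 .
\]
By (\ref{Q}), the matrix $\sum_{k\in T_m}E_{mh}[Q(k)]$ is positive semi-definite and annihilates $\mathbf 1$. By the tower property, its second smallest eigenvalue is $\lambda_{mh}^h\ge\theta$. The vector $\delta(mh)$ is orthogonal to $\mathbf 1$ and $\mathcal F(mh-1)$-measurable. This proves the first inequality in
\begin{equation}\label{window}
\theta E[V(mh)]\le\sum_{k\in T_m}E\big[\delta^T(mh)Q(k)\delta(mh)\big]\le2\sum_{k\in T_m}d(k)+2\rho_0h^2r_m .
\end{equation}
For the second, note that $0\le Q\le\rho_0I_N$ implies $x^TQx\le2y^TQy+2\rho_0\|x-y\|^2$. Apply this with $x=\delta(mh)$ and $y=\delta(k)$, and use the Cauchy--Schwarz bound $E\|\delta(k)-\delta(mh)\|^2\le hr_m$ for $k\in T_m$.

Multiply (\ref{window}) by $\gamma_m$ and sum over $m$. The $\gamma_m$ are bounded, so (\ref{quad}) and (\ref{diss}) yield
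\begin{equation}\label{sumV}
\sum_m\gamma_mE[V(mh)]<\infty .
\end{equation}
On the other hand, $h\gamma_m\ge\sum_{k\in T_{m+1}}c(k)$ by \textbf{(A4$'$)}, so $\sum_m\gamma_m=\infty$ by \textbf{(A3)}. The limit of $E[V(k)]$ must therefore be $0$. By Fatou's lemma, the almost sure limit of $V(k)$ is also $0$.

\vskip 0.2cm
\noindent\textbf{Step 4}: To find the limit of the states, with its mean and variance.

By (\ref{loop}),
\[
\bar x(k+1)-\bar x(k)=\frac{c(k)}N\big[\mathbf 1^Tw(k)-\mathbf 1^TL(k)\delta(k)\big].
\]
By \textbf{Step 1} and (\ref{Q}), the two terms in brackets are orthogonal and both vanish under $E_k$. So $\bar x(k)$ is a martingale. By (\ref{lap}),
\[
E\big[(\mathbf 1^TL(k)\delta(k))^2\big]\le E\big[V(k)\,E_k\|L^T(k)\mathbf 1\|^2\big]\le N\rho_2E[V(k)] .
\]
Combining this with (\ref{noise}),
\[
\sum_kE\big[(\bar x(k+1)-\bar x(k))^2\big]\le\frac{2c\beta b^2\rho_1+4\tilde c\beta\sigma^2\rho_1+N\tilde c\rho_2}{N^2}<\infty .
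\]
By Lemma \ref{ltwo}, $\bar x(k)$ converges in mean square and a.s.\ to a random variable $x^*$ that has mean $\bar x(0)$ and satisfies (\ref{var}). Finally $(x_i(k)-\bar x(k))^2\le V(k)$, so by \textbf{Step 3} every $x_i(k)$ converges to $x^*$ in both senses. \qed

\vskip 0.2cm
\begin{remark}
Theorem \ref{main} contains \cite[Theorem 1]{LW}. That theorem assumes in addition that $c(k)=O(c(k+l))$ for every $l>0$. In place of (b.2$'$) it assumes
\[
E\big[\|L(k)\|^{\nu}\big|\mathcal F_{\mathcal A}(k-1)\big]\le\rho_0^{\nu}\ \text{ a.s.},\qquad \nu=2^{\max\{h,2\}},
\]
which implies (b.2$'$) with the same $\rho_0$ by the conditional Jensen inequality. It asserts the same convergence and, with the same constants, the bound
\[
Var(x^*)\le\frac{4c\beta b^2\rho_1}{N^2}+\frac{8\tilde c\beta\sigma^2\rho_1}{N^2}+\frac{2c\rho_2q_x}{N}.
\]
Since $\tilde c\le cq_x$, the bound (\ref{var}) is at most half of this one. We use the constant $q_x$ only for this comparison.
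\end{remark}

\begin{remark}
In \cite{LW}, connectivity is used to prove a contraction inequality between $E[V(mh)]$ and $E[V((m+1)h)]$, which requires solving the recursion across a window. Here $E[V(k)]$ is known to converge before connectivity is used, so (\ref{window}) only has to exclude a positive limit. Laplacians from different times are never multiplied, and this is why second moments suffice. There is also no need to propagate the noises through a window, to invoke a convergence lemma for scalar difference inequalities, to interpolate between the times $mh$, or to estimate $E\|X(k)\|^2$.
\end{remark}

\section{Special Cases and Further Consequences}
The results of this section are not used in the proof of Theorem \ref{main}. We keep the notation of that proof.

\subsection{Independent graph flow}
Only second moments are assumed in \cite[Theorem 3]{LW}, and it is proved there by going through the main argument a second time. It now follows directly.

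\begin{corollary}
Let the graphs $\mathcal G(k)$ be independent, with $\sup_kE\|L(k)\|^2<\infty$, and let each $E[\mathcal A(k)]$ define a balanced digraph with nonnegative weights. Suppose that condition (a) of Theorem \ref{main} holds and that $\inf_m\lambda_2\big(\sum_{k\in T_m}E[\hat L(k)]\big)>0$ for some $h$. Then the conclusions of Theorem \ref{main} hold.
\end{corollary}

\noindent\textbf{Proof:} By independence, the conditional expectations in $\Gamma_1$, (b.1) and (b.2$'$) are ordinary expectations. \qed

\subsection{Convergence rate}
The following almost sure rate is stated for i.i.d.\ graph flows in \cite[Theorem 4]{LW}.

\begin{corollary}
Under the hypotheses of Theorem \ref{main}, $\sum_kc(k)E[V(k)]<\infty$ and
\[
\frac1n\sum_{k=0}^n\|\delta(k)\|=o\Big(\frac1{\sqrt{nc(n)}}\Big)\quad\text{a.s.}
\]
\end{corollary}

\noindent\textbf{Proof:} For $k\in T_{m+1}$ we have $c(k)\le\gamma_m$, and (\ref{energy}) gives $E[V(k)]\le E[V(mh)]+r_m+r_{m+1}$. The first claim thus follows from (\ref{quad}) and (\ref{sumV}). We finish as in \cite{LW}. Since $\sum_kc(k)V(k)<\infty$ a.s.\ and $1/c(k)$ increases to infinity, Kronecker's lemma gives $c(n)\sum_{k\le n}V(k)\to0$ a.s. It remains to use $\big(\sum_{k\le n}\|\delta(k)\|\big)^2\le(n+1)\sum_{k\le n}V(k)$. \qed

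\subsection{Nonmonotone gains}
\begin{corollary}
Fix $h$ and a positive, square summable gain sequence.

(i) If $\sum_m\gamma_m=\infty$, then Theorem \ref{main} holds for this $h$ without \textbf{(A4$'$)}.

(ii) If $\sum_m\gamma_m<\infty$, then consensus fails for some system whose graph flow is in $\Gamma_1$ and which satisfies \textbf{(A1)}, \textbf{(A2)}, \textbf{(A5)} and condition (b) with this $h$.
\end{corollary}

\noindent\textbf{Proof:} The proof of Theorem \ref{main} uses \textbf{(A4$'$)} only to obtain $\sum_m\gamma_m=\infty$, which gives (i). For (ii), take $\xi(k)\equiv0$, $f_{ji}\equiv0$ and $0<\theta<1/\sup_kc(k)$. In each $T_m$ choose one time at which $c(k)=\gamma_m$. Let the graph at that time be complete with all weights $\theta/N$, so that $L(k)=\theta P_N$, and let it be empty at the other times. This flow is in $\Gamma_1$ and satisfies (b) with $\rho_0=\theta$. But $\delta(mh)=\prod_{l<m}(1-\theta\gamma_l)\,\delta(0)$ has a nonzero limit whenever $\delta(0)\ne0$. \qed

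\section{Conclusion}
The average consensus theorem of Li and Wang follows from the energy identity (\ref{energy}), the window inequality (\ref{window}) and martingale convergence. With their other hypotheses unchanged, the proof needs only conditional second moments of the Laplacians and no ratio condition on the gains, and it at least halves the variance bound. Conditional balance is used twice: it makes the drift dissipative, and it makes the network average a martingale. The argument does not cover graph flows without this property.

\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{lemma}[{\cite[Section 9.7(k)]{W}}]\label{indep}
Let $Z$ be integrable, and let $\mathcal H$, $\mathcal K$ be $\sigma$-algebras such that $\mathcal H$ is independent of $\sigma(Z)\vee\mathcal K$. Then $E[Z|\mathcal K\vee\mathcal H]=E[Z|\mathcal K]$ a.s.
\end{lemma}

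\begin{lemma}[{\cite[Section 11.5]{W}}]\label{doob}
A supermartingale $S(k)$ with $\sup_kE|S(k)|<\infty$ converges a.s.\ to a finite limit.
\end{lemma}

\begin{lemma}[{\cite[Section 12.1]{W}}]\label{ltwo}
Let $M(k)$ be a martingale with $M(0)$ constant and $v=\sum_kE[(M(k+1)-M(k))^2]<\infty$. Then $M(k)$ converges a.s.\ and in mean square, and its limit has mean $M(0)$ and variance $v$.
\end{lemma}

\end{document}
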